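# Which Datasets Stay Growth-Restricted under Space Partitioning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Gray compare space-partitioning trees for nearest-neighbor search under the assumption that the data inside every convex set has a small expansion constant. We ask which datasets satisfy this assumption. We show that it measures the dimension of the affine span of the data, however small the intrinsic dimension may be: the constant is at least $2^{D-1}$ for every sufficiently large set spanning $D$ dimensions. The constant also cannot stay bounded unless the data lies on a line. Every non-collinear set of $n$ points, in any dimension, has constant $\Omega(\log\log n/\log\log\log n)$. For samples from any non-atomic distribution not supported on a line, the constant is $\Omega(\log n)$. For uniform samples from a convex body in dimension $D\ge2$, it is asymptotic to $D\ln n/|\ln(1-2^{-D})|$.

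## 1 Search on growth-restricted data

Guarantees for nearest-neighbor search are often stated in terms of the *expansion constant* [2], the largest factor by which the number of points in a ball grows when its radius is doubled. Its logarithm serves as an intrinsic dimension. For example, it is bounded for equally spaced points on a fixed smooth curve.

A binary space-partitioning tree (BSP-tree) restricts the data to convex cells, which depend on the splitting rule. To compare *kd*, random-projection, principal-axis, two-means and max-margin trees through one theorem, Ram and Gray [1] need a constant that serves for all of these cells. Their condition C1 requires the data together with the query to have expansion constant at most $\tilde c$ inside *every convex set*. Under C1 and three further conditions, they prove that defeatist search to depth $l$ returns a point within distance

$$d^u=\frac{2\sqrt{\eta\psi}\,(2\alpha)^{l/2}\exp(-l/2\beta^*)}{(n/(2\alpha)^l)^{1/\log_2\tilde c}-2} \tag{1}$$

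of the query. Here $\sqrt{\eta\psi}$ bounds the diameter of the data, $\alpha\ge1$ measures the imbalance of the tree, and $\beta^*$ measures its quantization performance. They interpret $\log_2\tilde c$ as an intrinsic dimension. They also note that C1 is stronger than ordinary growth restriction, though it does not constrain all subsets.

*Which datasets satisfy C1 with a small constant?* After reviewing related work in Section 2, we give the following answers.

- In Section 3, we show that such a dataset must fill its convex hull. If it spans $D$ dimensions, then $\log_2\tilde c=\Omega(\min\{D,\log n/\log\log\log n\})$, and $\log_2\tilde c\ge D-1$ for large $n$.
- In Section 4, we prove our main result: a non-collinear set satisfying C1 with an integer constant $c$ has fewer than $2^{c^{16c}}$ points.
- In Section 5, we prove a logarithmic lower bound for random samples and find the exact asymptotics for uniform ones. We also give growth-restricted sets on which every balanced BSP-tree loses growth restriction at its first split.

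These results leave the theorem of [1] valid. They show that its dependence on $\tilde c$ is a dependence on the affine dimension, so it does not establish adaptivity to curved low-dimensional structure.

## 2 Expansion constants and convex sets

Let $S$ be a set of $n\ge2$ points in Euclidean space. We identify its affine span with $\mathbb R^D$. Write $N(A)=|A\cap S|$, and let $B(p,r)$ be the closed Euclidean ball.

**Definition 2.1.** *The **convex expansion constant** $\chi(S)$ is the smallest $c\ge2$ such that*
$$N(A\cap B(p,2r))\le c\,N(A\cap B(p,r))$$
*for all convex $A$, all $p\in A\cap S$ and all $r>0$.*

Open balls give the same constant, since $S$ is finite. Condition C1 says that $\chi(S\cup\{q\})\le\tilde c$ for the query $q$. Table 1 collects our bounds.

| Dataset | $\chi$ |
|---|---|
| Equally spaced points on a line | $\le3$ |
| Any non-collinear set | $\Omega(\log\log n/\log\log\log n)$ |
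| Any set with $\log_2n\ge32D^2$ | $\ge2^{D-1}$ |
| Sample from a non-atomic distribution, $D\ge2$ | $\ge(2^D-1-o(1))\ln n$ |
| Uniform sample from a convex body, $D\ge2$ | $(1+o(1))\,D\ln n/\lvert\ln(1-2^{-D})\rvert$ |
| Grid $\{1,\dots,m\}^D$, $D\ge2$ | $\ge n^{1/10}$ |
| Any set of unit vectors | $\ge n^{1/5}$ |

Table 1: **Convex expansion constants.** The first row is a direct count. The rows for samples hold with probability tending to one. The last two rows follow from Lemmas 4.1 and 3.1, respectively.

**Search.** The expansion constant is due to Karger and Ruhl [2]. Unlike the doubling dimension, it is not inherited by arbitrary subsets [3]. Haghiri, Ghoshdastidar and von Luxburg [4] adopted a weaker variant of C1 for comparison trees. We know of no earlier general lower bound on $\chi$.

**Convex geometry.** Measures that are doubling on convex sets appear in Caffarelli's work on the Monge–Ampère equation [5]. Lemmas 3.1 and 4.1 are discrete counterparts of familiar properties of such measures. The averaging step in Lemma 3.2 is standard for approximately convex sets [6].

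The closest earlier result is due to Solan, Solomon and Weiss [7]. Answering a question of Gowers, they showed the following for $D\ge2$. If a set meets every convex subset of $[0,1]^D$ of volume $\varepsilon$, then some such subset contains $\Omega(\log\log(1/\varepsilon))$ of its points. Section 4 uses their idea of growing a thin cluster by one point at a time. Their argument relies on Lebesgue measure to supply each new point. Definition 2.1 has no reference measure and permits very uneven densities, so we must find the new points and keep the cluster isolated by counting alone.

Appendix A approximates convex bodies by finite families. Peres and Yang [8] use a similar discretization to study empty convex sets in random samples.

## 3 Dimension bounds for condition C1

Throughout Sections 3 and 4, fix $c\ge\chi(S)$ and put $d=\log_2c$. Let $K=\operatorname{conv}S$ and $U=K-K$. For an origin-symmetric convex body $E$, let $\|\cdot\|_E$ be the norm with unit ball $E$.

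**Theorem 3.1.** *For every integer $k$ with $d<k\le D$,*
$$n^{1/(2d)}\le768\,\lceil\log_2(k+1)\rceil\cdot256^{\,d/(k-d)}. \tag{2}$$

Thus $d$ can be substantially smaller than $D$ only when $n$ is small. No condition is placed on the extent of the data in the different directions, so an arbitrarily small perturbation off a subspace counts in full. The proof uses two lemmas. The first replaces balls by shrunken copies of convex sets.

**Lemma 3.1.** *If $A$ is convex, $p\in A\cap S$ and $0<\lambda\le1$, then*
$$N(p+\lambda(A-p))\ge(\lambda/16)^d\,N(A).$$

*Proof.* Assume $N(A)>1$. Let $y\in A\cap S$ be farthest from $p$, at distance $R$, and put $Y=A\cap B(y,R/2)$. Since $A\cap S\subset B(y,2R)$, we have $N(Y)\ge4^{-d}N(A)$.

The data points of $A'=\operatorname{conv}(\{p\}\cup Y)$ lie in $B(p,R)$. Halving this radius $\lceil\log_2(2/\lambda)\rceil$ times gives
$$N(A'\cap B(p,\lambda R/2))\ge(\lambda/4)^dN(Y).$$
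A point of $A'$ has the form $p+t(x-p)$ with $x\in Y$, and $|x-p|\ge R/2$. If it lies in $B(p,\lambda R/2)$, then $t\le\lambda$, so it belongs to $p+\lambda(A-p)$. ∎

In particular, $N(A)\le c^5N((p+A)/2)$. If $S$ is in convex position, then $(p+K)/2$ contains no data point except $p$, so $n\le c^5$.

**Lemma 3.2.** *Every convex combination of at most $k+1$ data points is within $\|\cdot\|_U$-distance*
$$\rho_k=96\,\lceil\log_2(k+1)\rceil\,n^{-1/(2d)}$$
*of $S$.*

*Proof.* All distances here are in $\|\cdot\|_U$, in which $K$ has diameter 1. Put $\varepsilon=32n^{-1/(2d)}$. We may assume $\varepsilon<1$. We first show that every $z\in[p,q]$, with $p,q\in S$, is within $3\varepsilon$ of $S$.

Assume $\|q-z\|_U>\varepsilon$. Choose a linear functional $f$ of norm 1 with $f(q-p)=\|q-p\|_U$. Let $Q=q+\varepsilon(K-q)$ and $A=\operatorname{conv}(\{p\}\cup Q)$. Then $f>f(z)$ on $Q$, and every point of $A$ is within $\varepsilon$ of $[p,q]$.

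Let $x\in A\cap S$ maximize $f$ subject to $f(x)\le f(z)$. The point $p$ satisfies this constraint, so $x$ exists. Shrink $\operatorname{conv}(\{x\}\cup Q)$ toward $x$ by the factor $\varepsilon$. By two applications of Lemma 3.1, the result contains at least $(\varepsilon/16)^{2d}n>1$ data points. It therefore contains a data point
$$x'=x+t(y-x),\qquad y\in Q,\quad 0<t\le\varepsilon.$$
We have $x'\in A$ and $f(x)<f(x')\le f(x)+\varepsilon$. Maximality forces $f(x')>f(z)$, so $|f(x)-f(z)|\le\varepsilon$. Take $w\in[p,q]$ within $\varepsilon$ of $x$. Then $\|w-z\|_U=|f(w)-f(z)|\le2\varepsilon$, which gives $\|x-z\|_U\le3\varepsilon$.

A convex combination of $2^j$ points lies between two convex combinations of $2^{j-1}$ points. By induction, it is within $3j\varepsilon$ of $S$. ∎

*Proof of Theorem 3.1.* Put $\rho=\rho_k$. If $\rho\ge1$, then (2) is immediate. Otherwise, take a linear surjection $\pi:\mathbb R^D\to\mathbb R^k$, and give $\mathbb R^k$ the norm with unit ball $\pi U$. By Carathéodory's theorem and Lemma 3.2, every point of $\pi K$ is within $\rho$ of $\pi S$.

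Choose a maximal family $x_1,\dots,x_m\in S$ whose projections are more than $\rho$ apart. The sets $x_i+(\rho/2)(K-x_i)$ are disjoint, so Lemma 3.1 gives $m\le(32/\rho)^d$. The balls of radius $2\rho$ around the points $\pi x_i$ cover $\pi K$.

The Rogers–Shephard inequality [9] gives $\operatorname{vol}(L-L)\le4^k\operatorname{vol}L$ for every convex body $L\subset\mathbb R^k$. Comparing volumes, we obtain
$$1\le m(8\rho)^k\le256^d(8\rho)^{k-d},$$
which rearranges to (2). ∎

**Corollary 3.1.** *Let $d=\log_2\chi(S)$ and $n\ge16$. For an absolute constant $C$,*
$$n^{1/d}\le\max\{n^{2/D},\,C(\log\log n)^2\}.$$
*If $\log_2n\ge32D^2$, then $d\ge D-32D^2/\log_2n$.*

*Proof.* If $D<2d$, then $n^{1/d}\le n^{2/D}$. Otherwise, use $k=\lceil2d\rceil$ in (2), together with $d\le\log_2n$.

For the second claim, assume $d<D$, so that $D\ge2$. Taking $k=D$ gives
$$\frac{\log_2n}{2D}\le\log_2(768D)+\frac{8D}{D-d}.$$
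The claim follows because $\log_2(768D)\le8D\le(\log_2n)/(4D)$. ∎

**Consequence for the search guarantee.** Suppose $\beta^*\ge\log_2e$, the regime in which [1] notes that $d^u$ is non-decreasing with depth. The numerator of (1) is then at least $2\operatorname{diam}S$. Applying Corollary 3.1 to $S\cup\{q\}$ gives
$$d^u\ge\frac{2\operatorname{diam}S}{\max\{(n+1)^{2/D},\,O((\log\log n)^2)\}}.$$
When the data spans at least $\log_2n$ dimensions, the guarantee is therefore smaller than the diameter by a factor of at most $O((\log\log n)^2)$.

## 4 Datasets with a bounded constant

Theorem 3.1 leaves open the possibility that large planar sets have bounded $\chi$. Area itself satisfies the analogue of Definition 2.1 with constant 4. We now show that finite sets cannot imitate it.

**Theorem 4.1.** *If $S$ is not collinear and $\chi(S)\le c$ for an integer $c\ge2$, then $\log_2n<c^{16c}$. Consequently,*
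$$\chi(S)=\Omega\!\left(\frac{\log\log n}{\log\log\log n}\right),$$
*with an absolute implied constant.*

The proof builds a cluster of at least $c$ points that is isolated in some norm. It then finds a data point from which the whole cluster lies at nearly one Euclidean distance, with no data in between. To keep the cluster isolated as it grows, we need thin slabs to contain few points.

**Lemma 4.1.** *Let $W$ be convex, let $f$ be affine, and write $W_b=W\cap\{|f|\le b\}$ for $b>0$. If some point of $W\cap S$ has $|f|>2b$, then*
$$N(W_b)\le\max\{c^5,\,(1-c^{-8})N(W_{8b})\}.$$
*In particular, a hyperplane of $\mathbb R^D$ contains at most $c^5$ data points.*

*Proof.* Let $y\in W\cap S$ minimize $|f|$ subject to $|f(y)|>2b$. We may assume $f(y)>0$.

Suppose $f(y)>8b$, and put $A=\operatorname{conv}(\{y\}\cup W_b)$. Every point of $(y+A)/2$ other than $y$ lies in $W$ and has $2b<f<f(y)$, so it is not a data point. Lemma 3.1 gives $N(W_b)\le N(A)\le c^5$.

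Suppose instead that $f(y)\le8b$. The set $y+(W_{8b}-y)/16$ lies in $W_{8b}\setminus W_b$. By Lemma 3.1, it contains at least $c^{-8}N(W_{8b})$ data points.

For a hyperplane $\{f=0\}$, take $W=\mathbb R^D$ and $b$ so small that every data point of $W_{8b}$ lies on the hyperplane. ∎

*Proof of Theorem 4.1.* Suppose that $\log_2n\ge c^{16c}$. Put
$$M=c^5,\qquad R_j=8^{\,c^{16(c-j)}}\quad(1\le j\le c),\qquad R=R_1,\qquad r=\frac1{2(D+1)},\qquad\rho=\rho_D.$$
Any $D$ points lie on a hyperplane, so $2\le D\le M$. We have
$$\rho\le\frac{r}{8MR^3}. \tag{3}$$
Indeed, (3) asks that $n^{1/(2d)}\ge1536\lceil\log_2(D+1)\rceil(D+1)MR^3$. The binary logarithm of the right side is at most $12+15c+9c^{16(c-1)}\le10c^{16(c-1)}$. That of the left side is at least $c^{16c}/(2c)$, which is larger.

The centroid $z$ of $K$ satisfies the classical inclusion $-(K-z)\subset D(K-z)$, so $z+2rU\subset K$. By Lemma 3.2 and Carathéodory's theorem, every point of $K$ is within $\|\cdot\|_U$-distance $\rho$ of $S$. Move the origin to a data point within $\rho$ of $z$. Then $0\in S$ and $rU\subset K$.

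Say that an origin-symmetric convex body $E$ has *distortion at most $\kappa$* if $aU\subset E\subset\kappa aU$ for some $a>0$.

**Step 1: distant points in prescribed directions.** *Suppose $E$ has distortion at most $R^2$ and $N(\operatorname{int}E)\le M$. For each linear $f$ with $\max_Ef=1$, some $y\in S$ satisfies*
$$f(y)\ge R\qquad\text{and}\qquad f(y)\ge\tfrac34\|y\|_E. \tag{4}$$

Let $aU\subset E\subset R^2aU$, and fix $u$ with $\|u\|_U=1$. The points $3i\rho u$, for $0\le i\le M$, lie in $rU$. Their nearest data points in $\|\cdot\|_U$ are distinct and have norm at most $4M\rho$. These $M+1$ points cannot all be interior to $E$, so $a\le4M\rho$.

Rescale a maximizer of $f$ on $E$ to a vector $v$ with $\|v\|_U=r$. By (3),
$$s:=f(v)=\|v\|_E\ge\frac r{R^2a}\ge2R.$$
Choose $y\in S$ with $\|y-v\|_U\le\rho$. Then
$$\|y-v\|_E\le\rho/a\le(R^2\rho/r)\,s\le s/8.$$
Hence $f(y)\ge7s/8$ and $\|y\|_E\le9s/8$, which proves (4).

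**Step 2: growing an isolated cluster.** *For $1\le j\le c$, there is a body $E_j$ of distortion at most $R_1\cdots R_{j-1}\le R^2$ such that*
$$S\cap\operatorname{int}E_j\subset E_j/R_j,\qquad j\le N(\operatorname{int}E_j)\le M. \tag{5}$$

For $E_1$, take a sufficiently small multiple of $U$. Given $E=E_j$ with $j<c$, dilate it until its boundary first contains a data point $p$. This is possible because $n>M$, and it preserves (5) and the distortion.

Since $D\ge2$, there is a linear $f$ with $f(p)=0$ and $\max_Ef=1$. Take $y$ from Step 1, and put
$$T=R_{j+1}^M\le R,\qquad W=\operatorname{conv}(\{y\}\cup TE).$$
If $(1-t)w+ty\in W_T$ with $w\in TE$, then $tf(y)\le2T$, so $t\|y\|_E\le8T/3$. Thus $W_T\subset4TE$. Lemma 3.1, applied at the origin with $\lambda=1/(8T)$, gives
$$N(W_T)\le(128T)^dN(E/2)\le(128T)^dM.$$

Write $i=\log_8R_{j+1}\ge1$, so that $\log_8R_j=c^{16}i$. Since $f(y)\ge T$, Lemma 4.1 applies for $b=T/8,T/8^2,\dots,T/R_j$. It yields
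$$N(W_{T/R_j})\le\max\{M,\ e^{-c^8i}(128T)^dM\}=M,$$
because $d\ln(128T)\le3cMi\le c^8i$.

Let $F=\operatorname{conv}((E/R_j)\cup\{p,-p\})$. It contains the old cluster and $p$, so $N(F)\ge j+1$. Since $f(p)=0$, we also have $TF\subset W_{T/R_j}$. The $M+1$ nested bodies
$$F,\quad R_{j+1}F,\quad\dots,\quad R_{j+1}^MF=TF$$
therefore each contain between $j+1$ and $M$ data points. Two consecutive ones contain the same data points. Let $E_{j+1}$ be the larger of the two. It satisfies (5). Since $E/R_j\subset F\subset E$, the distortion grows by a factor of at most $R_j$.

**Step 3: a violation of Definition 2.1.** Put $E=E_c$ and $X=S\cap\operatorname{int}E$. Then $X\subset E/8$ and $|X|\ge c$. Rescale the Euclidean norm so that its maximum on $E$ is 1, attained at $u$. Apply Step 1 to $f=\langle u,\cdot\rangle$ to obtain $y$.

Consider a data point $x\notin X$ in $\operatorname{conv}(\{y\}\cup X)$, such as $y$ itself. Write $x=(1-t)w+ty$ with $w\in\operatorname{conv}X$. Since $\|x\|_E\ge1$, we have $t\|y\|_E\ge7/8$. Hence
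$$f(x)\ge\tfrac34\cdot\tfrac78-\tfrac18>\tfrac12.$$
Choose such an $x$ with $f(x)$ smallest, and put $A=\operatorname{conv}(\{x\}\cup X)$. Every other point of $A$ has a smaller value of $f$, so $A\cap S=X\cup\{x\}$.

Now $|x|>1/2$ and $X\subset B(0,1/8)$. The ball around $x$ of radius $(|x|+1/8)/2$ misses $X$, while the ball of twice that radius contains $X$. Therefore $\chi(S)\ge c+1$, a contradiction. ∎

## 5 Random samples and tree nodes

Theorem 4.1 covers every dataset, including carefully designed ones. For sampled data we can determine the smallest possible order of growth.

**Theorem 5.1.** *Let $\mu$ be a non-atomic probability measure whose support has affine dimension $D\ge2$. Let $S_n$ consist of $n$ independent samples from $\mu$.*

*(a) For every $t<2^D-1$, we have $\Pr[\chi(S_n)\ge t\ln n]\to1$.*

*(b) If $\mu$ is uniform on a convex body, then, in probability,*
$$\frac{\chi(S_n)}{\ln n}\longrightarrow t_D:=\frac{D}{|\ln(1-2^{-D})|}.$$

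*(c) In the setting of (b), for every $n\ge2$, we have $\chi(S_n)\le C^D\ln n$ with probability at least $1/2$, where $C$ is an absolute constant.*

Since $t_D\le D2^D$, no distribution in (a) improves asymptotically on the uniform one by more than a factor $O(D)$. Part (c) shows that Corollary 3.1 has the right dependence on dimension. Whenever $\log\log n\le D\le\log n/\log\log\log n$, the smallest value of $\log_2\chi$ among $n$-point sets spanning $D$ dimensions is $\Theta(D)$. The proof is in Appendix A.

**Restricting the condition to one tree.** One could assume only that $S$ is growth-restricted and hope that a suitable splitting rule passes this property to its nodes. No balanced rule can guarantee this. As in [1], a split is *$\omega$-balanced* if the sizes of its sides differ by at most $\omega n$.

**Proposition 5.1.** *Fix $0\le\omega<1$. There are arbitrarily large planar sets with expansion constant $O(1)$ for which both sides of every $\omega$-balanced split by a line have expansion constant $\Omega(n^{1/20})$.*

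The proof is in Appendix B.

## 6 Conclusions and future directions

Growth restriction on all convex sets forces a large dataset to fill its convex hull. Its constant grows exponentially with the affine dimension, and it diverges with $n$ unless the data is collinear. A comparison of trees that adapts to intrinsic dimension therefore needs another hypothesis. Our results do not exclude one that concerns only balls around typical queries.

For arbitrary planar sets, the smallest value of $\chi$ lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log n)$. We have not closed this gap, which is tied to a known question. Suppose every convex subset of $[0,1]^D$ of volume $\varepsilon$ contains between 1 and $m$ points of $S\subset[0,1]^D$. Slicing convex sets into pieces of volume $\varepsilon$ shows that $\chi(S)=O(2^Dm)$. Theorem 4.1 thus contains the negative answer to Gowers's question, with a slightly weaker rate than [7] in that special case. A general bound $\chi=\Omega(\log n)$ would answer Linial's question of whether $m=\Omega(\log(1/\varepsilon))$ [7, Question 5.7].

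## A Proof of Theorem 5.1

"With high probability" means with probability tending to one. In parts (a) and (b), implied constants may depend on $\mu$, $t$ and a small fixed $\delta>0$.

**Part (a).** If a hyperplane has positive mass, Lemma 4.1 gives $\chi(S_n)=\Omega(n^{1/5})$ with high probability.

Suppose next that the support is not convex. Choose $z$ outside it, between two support points, and a ball $B$ containing those two points in its interior. With high probability, $S_n\cap B$ has $\Omega(n)$ points, and a segment between two of them passes within $o(1)$ of $z$. If $\chi(S_n)\le2^D\ln n$, then Lemma 3.2 for $S_n\cap B$ puts a sample point within $o(1)$ of $z$. This is impossible because the support is closed.

We may therefore assume that hyperplanes are null and that the support has non-empty interior. Fix $2<a<2^D$. There are an interior point $p_0$ and $r>0$ with
$$\mu(\operatorname{int}B(p_0,2r))>a\,\mu(B(p_0,r)).$$
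Otherwise, closed balls centered in the interior would be doubling with constant $a$. Balls of radius $2^{-j}$ centered in a fixed interior ball would then have mass $\Omega(a^{-j})$. This is impossible, since $\Omega(2^{jD})$ of them can be chosen disjoint.

By semicontinuity, the inequality holds throughout an interior neighborhood of $p_0$. Condition on the sample sequence up to its first point $p$ in that neighborhood.

Around a $(D-2)$-flat through $p$, cut space into $m=\Theta(n/\ln n)$ open wedges, each with the same mass $u\sim(1-\delta)\ln n/n$ inside $B(p,r)$. Their angles tend to zero, so each wedge together with $p$ is convex. Let $v_i$ be the mass of wedge $i$ in $B(p,2r)\setminus B(p,r)$. The average of the $v_i$ exceeds $(a-1)u$.

If some $v_i\ge\ln^3n/n$, that wedge gives $\chi(S_n)=\Omega(\ln^2n)$ with high probability. Otherwise, $\Omega(m/\ln^2n)$ wedges have $v_i\ge(a-1-\delta)u$. Discard the boundedly many that contain an earlier sample point.

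The inner part of each remaining wedge is empty with probability $n^{-1+\delta+o(1)}$. These events are pairwise negatively correlated, since $1-2u\le(1-u)^2$. By Chebyshev's inequality, one occurs with high probability. Condition on the samples inside $B(p,r)$ and choose such a wedge. By binomial concentration, its outer part contains at least
$$(a-1-\delta)(1-\delta-o(1))\ln n$$
points with high probability. Taking $a$ close to $2^D$ and $\delta$ small proves (a).

**Part (b), upper bound.** Let the body $Z$ supporting $\mu$ have volume 1. It suffices to bound $N(L)/N((p+L)/2)$ over compact convex $L\subset Z$ and $p\in L\cap S_n$. Indeed, if $L$ is the convex hull of the samples in $A\cap B(p,2r)$, then $(p+L)/2\subset A\cap B(p,r)$.

Put $\theta=2^{-D}-\delta$. We construct $O(n^D)$ pairs $(H,G)$, with $H\subset G\cap Z$ and $\operatorname{vol}H\ge\theta\operatorname{vol}G$, that have the following property. Whenever $\operatorname{vol}L\ge1/n$ and $p\in L$, some pair satisfies
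$$H\subset(p+L)/2,\qquad L\subset G. \tag{6}$$

By John's theorem, $L=gL_0$, where $B(0,1)\subset L_0\subset B(0,D)$ and $g(x)=Px+b$. These maps have bounded coefficients and $|\det P|=\Omega(1/n)$. Left Haar measure on the affine group is $|\det P|^{-D-1}dP\,db$.

Bounded matrices with $|\det P|\le s$ have Lebesgue measure $O(s)$. To see this, compare with a Gaussian matrix, whose absolute determinant is a product of independent chi variables with $1,\dots,D$ degrees of freedom. The first has bounded density, and the others have integrable reciprocals. Summing over dyadic $s$ shows that our maps lie in a region of Haar measure $O(n^D)$.

Take a small compact symmetric neighborhood $V$ of the identity, and a maximal family of our maps $g_i$ with the sets $g_iV$ disjoint. The same measure bound applies to the union of these sets, so the family has $O(n^D)$ members. Each $g$ lies in some $g_iV^2$.

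The pairs $(L_0,p_0)$ with $p_0\in L_0$ form a compact space, so they have a finite net of any fixed accuracy. Given $\xi>0$, choose $V$ and this net so that $(g_i^{-1}L,g_i^{-1}p)$ is always within $\xi/2$ of a net pair $(L_1,p_1)$, in Hausdorff and Euclidean distance respectively. Comparing support functions shows that
$$G=g_i((1+\xi)L_1),\qquad H=g_i\big((p_1+(1-\xi)L_1)/2\big)$$
satisfy (6). For small $\xi$, they also have the required volume ratio. We keep only pairs that arise in this way.

Fix $t>D/|\ln(1-\theta)|$. Given $N(G)=k$, the count $N(H)$ is binomial with success probability at least $\theta$. Chernoff's bound gives, uniformly in $k$,
$$\Pr[N(H)\le k/(t\ln n)\mid N(G)=k]\le(1-\theta)^{(1-o(1))k}.$$
For $k\ge t\ln n$, this is $o(n^{-D})$. With high probability, every pair therefore satisfies $N(G)<t\ln n\cdot\max\{1,N(H)\}$. Since $(p+L)/2$ contains the sample point $p$, this handles all $L$ of volume at least $1/n$.

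A smaller $L$ lies in a convex subset of $Z$ of volume $1/n$, and hence in some $G$ of volume $O(1/n)$. Such a $G$ contains at least $\ln n$ samples with probability $e^{-\Omega(\ln n\ln\ln n)}$. Another union bound handles these sets. Letting $\delta\to0$ proves the upper bound.

**Part (b), lower bound.** We first use a Poisson process of intensity $n$ on $Z$. Translate so that $B(0,4r)\subset Z$ for some $r>0$. Fix $0<t<t_D$, and put $k=\lceil t\ln n\rceil$. Consider the cone
$$L=\{0\le x_1\le2r,\ \ |x_j|\le\delta x_1/D\ \ (1<j<D),\ \ |x_D|\le hx_1\},$$
where $h=\Theta(\ln n/n)$ is chosen so that $n\operatorname{vol}L=k$. Its *inner part*, $x_1\le(1+\delta)r$, has volume fraction $\theta'=((1+\delta)/2)^D$. Its *tip*, $x_1\le2rk^{-1/D}$, has volume $1/n$.

Call the cone *successful* if it has one point in its tip, no other point in its inner part, and exactly $k$ remaining points. This has probability
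$$\sigma=e^{-k}\frac{((1-\theta')k)^k}{k!}=n^{-t|\ln(1-\theta')|+o(1)}.$$
Distances from the tip to the outer part lie between $(1+\delta)r-o(1)$ and $2r\sqrt{1+\delta^2}+o(1)$. Using the radius $(1+\delta/2)r$, a successful cone gives $\chi>k$.

Apply the shears $x_D\mapsto x_D+a_0+\sum_{j=1}^{D-1}a_jx_j$, where $a$ ranges over a grid of spacing $n^{-1+\delta}$ in $[0,1/\ln n]^D$. They preserve volume and change distances by a factor $1+o(1)$. We obtain $n^{D(1-\delta)-o(1)}$ cones in $Z$, each with the same success probability and the same conclusion.

Two cones meet only where the difference of their shear functions is $O(h)$. That difference has a coefficient of size at least $n^{-1+\delta}$. Their intersection $J$ thus has thickness $O(h)$ over a base of measure $O(hn^{1-\delta})$, so $n\operatorname{vol}J=o(1)$.

Given the process in $J$, the two successes are independent. If $J$ contains $j$ points, the Poisson formula bounds each conditional probability by $\sigma e^{n\operatorname{vol}J}(1-\theta')^{-j}$. Averaging over $j$ bounds the joint probability by $(1+o(1))\sigma^2$. For small $\delta$, the expected number of successes diverges. Chebyshev's inequality then gives a success with high probability.

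Finally, obtain $S_n$ by adding or deleting uniformly random points. With high probability, at most $n^{2/3}$ changes are needed. They affect a chosen successful cone with probability $O(n^{-1/3}\ln n)$. This proves (b).

**Part (c).** Every origin-symmetric convex body $E$ satisfies $E\subset P\subset2E$ for a polytope $P$ with at most $5^D$ facets, obtained from a $1/2$-net of the dual unit sphere.

Given a convex body $L$, apply this to $L-L$ and to a centrally symmetric body $L\cap(x-L)$ of volume at least $2^{-D}\operatorname{vol}L$. The latter exists by averaging over $x\in2L$. We obtain polytopes $P^-\subset L\subset P^+$ with at most $5^D$ facets and
$$\operatorname{vol}P^+\le8^D\operatorname{vol}L,\qquad\operatorname{vol}P^-\ge4^{-D}\operatorname{vol}L.$$

The relative Vapnik–Chervonenkis inequalities [10, Theorem 5.1] imply the following. If a class cuts out at most $\Gamma\ge2$ subsets of any $2n$ points, then with probability at least $1/2$, all its members satisfy
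$$N(P)\le2n\mu(P)+O(\ln\Gamma),\qquad n\mu(P)\le2N(P)+O(\ln\Gamma).$$
For our polytopes, $\ln\Gamma=O(D5^D\ln n)$. Use the outer polytope of $L\subset Z$ and the inner polytope of $(p+L)/2$. This gives
$$N(L)\le2^{O(D)}\big(N((p+L)/2)+\ln n\big).$$
Sets $L$ of volume zero almost surely contain at most $D$ samples. Since $N((p+L)/2)\ge1$, part (c) follows. ∎

## B Proof of Proposition 5.1

Choose an independent uniform center in each unit cell of $[0,m]^2$, and draw a disc of radius $1/10$ around it. Put $\delta=m^{-1/2}$. Let $S$ consist of the points of $(\delta/4)\mathbb Z^2$ in these discs. For every outcome, $n=\Theta(m^3)$ and
$$N(B(p,r))=\Theta\big(1+\min\{r,m\}^2/\delta^2\big)\qquad(p\in S).$$
The expansion constant is therefore $O(1)$.

Let $f$ be the signed distance to an oriented line that crosses $[20,m-20]^2$ in a segment of length $\Omega(m)$. Every $\omega$-balanced line does so, because it leaves area $\Omega(m^2)$ on both sides. Alongside this segment, choose $\Omega(m)$ points $y$, spaced 10 apart, with $f(y)+1/10=5\delta/2$.

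For each $y$, consider the event that one center $z\in B(y,0.01)$ has $f(z)+1/10\in[2\delta,3\delta]$ and no other center lies in $B(y,0.51)$. The permitted region for $z$ has area $\Omega(\delta)$ in some cell. The excluded disc has area less than $0.82$ and meets at most nine cells. Each event thus has probability $\Omega(\delta)$, and the events are independent. All of them fail with probability $e^{-\Omega(\sqrt m)}$.

Polynomially many such lines suffice to approximate every such $f$ within $\delta$ on the square. By a union bound, some outcome has the following property. For every balanced oriented line, there is a center $z$ with $f(z)+1/10\in[\delta,4\delta]$, at distance at least $1/2$ from all other centers and at least 10 from the boundary of the square.

The cap of its disc on the side $f>0$ contains a data point $p$. This cap has depth $O(\delta)$ and width $O(\sqrt\delta)$, so it contains $O(\delta^{-1/2})$ data points. No other disc meets $B(p,1/4)$. However, $B(p,8)$ contains an entire disc on the same side, with $\Omega(\delta^{-2})$ data points.

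Five doublings of the radius therefore multiply the count by $\Omega(\delta^{-3/2})=\Omega(n^{1/4})$. This side has expansion constant $\Omega(n^{1/20})$. Reversing the orientation gives the same bound for the other side. ∎
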